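# On conservative differentially passive one-ports

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential passivity, as defined by Forni and Sepulchre, allows a Finsler storage and a supply rate weighted by a function of the state. This paper determines what that freedom adds for conservative one-ports. These are smooth, forward complete, input-affine systems with one input and one output that are controllable, have an equilibrium, and preserve a volume. Such a system is differentially passive with a nondegenerate storage if and only if, up to coordinates and a monotone output map, it is a linear lossless system or belongs to an explicit family on hyperbolic space. The hyperbolic systems exist in every dimension $n\ge2$, and they limit the interconnection theory. Suppose that one of them receives a smooth nonconstant function of the state of another conservative one-port, and sends back any smooth function of its own state. For all pairs of coupling gains outside the zero set of a nonzero polynomial, the closed loop has an unbounded displacement along a bounded solution driven by a bounded input.

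## 1. Introduction

The lossless elements of linear passivity are completely known. In suitable coordinates, a minimal lossless one-port is $\dot x=Ax+bu$, $y=b^Tx$ with $A$ skew-symmetric, Foster (1924); Willems (1972). The negative feedback interconnection of two such systems is stable for all positive gains.

Forni and Sepulchre (2013) and van der Schaft (2013) carried passivity to the tangent bundle in order to study incremental stability. A distinctive feature of the first paper is a supply rate $W(x)\,\delta y\,\delta u$ that depends on the state. The weight $W$ accommodates the nonlinear capacitor, but supplies with different weights no longer cancel in feedback. Theorem 3 of that paper restores the cancellation through a state feedback that equalizes the two weights. This raises two questions. Which new systems does the weight admit? Can an equalizing feedback, or some substitute for it, always be found?

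Several restrictions are known for constant weights. Forni, Sepulchre and van der Schaft (2013) ask how restrictive differential passivity is for physical systems, and show that the input vector fields must be Killing fields of a quadratic storage. Kawano, Kosaraju and Scherpen (2021) observe that a constant positive definite metric forces constant input vector fields and a linear output. Sepulchre, Chaffey and Forni (2022) stress that a capacitor is incrementally passive only if it is linear. These results fix the form of the storage or of the system in advance.

The present paper answers both questions for controllable volume-preserving one-ports with an equilibrium. The state manifold, the nondegenerate storage and the weight are arbitrary. Apart from monotone output maps, the weight adds exactly one geometry, that of real hyperbolic space (Theorem 1). A hyperbolic one-port admits no nontrivial equalizing feedback (Theorem 3). A better choice of closed-loop storage cannot repair this: when it is driven by a conservative partner, no nondegenerate storage exists for almost every pair of gains (Theorem 2).

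On the geometric side, the closest work is the classification of homogeneous spaces with a totally geodesic hypersurface by Nikolayevsky (2015). One step of our proof concerns a special case of that situation. We treat it directly, with an argument on reflection groups in the manner of Eaton and Perlman (1977).

Section 2 fixes the class of systems. Sections 3 and 4 contain the classification and the interconnection results, and Section 5 gives two physical examples. All proofs are collected in the appendix.

**Notation.** Smooth means $C^\infty$, and manifolds are connected. The push-forward of a vector field $X$ by $\phi$ is $\phi_*X$. The bracket of vector fields is $[X,Y]=DY\,X-DX\,Y$, and $L_X$ is the derivative along $X$. For matrices, $\mathrm{ad}_AB=[A,B]=AB-BA$. On a Riemannian manifold, $X^\flat=\langle X,\cdot\rangle$, and $X$ is a *Killing field* if its flow preserves the metric.

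## 2. Conservative one-ports and their displacements

A *one-port* $\Sigma$ is a system
$$\dot x=f(x)+g(x)u,\qquad y=h(x),\qquad u,y\in\mathbb R, \tag{1}$$
with $f,g,h$ smooth on a manifold $\mathcal M$ of dimension $n\ge1$. Inputs are piecewise continuous. The displacements of $\Sigma$ obey
$$\dot{\delta x}=\partial_x\big(f(x)+g(x)u\big)\delta x+g(x)\delta u,\qquad \delta y=dh(x)[\delta x]. \tag{2}$$

**Definition 1.** A one-port is *conservative* if

- (i) its solutions exist for all $t\ge0$;
- (ii) every state can be steered to every other state, and $f(x_*)=0$ for some $x_*$;
- (iii) $f$ and $g$ are divergence-free for a common smooth positive density.

**Definition 2.** A *nondegenerate storage* is a continuous function $S:T\mathcal M\to\mathbb R_{\ge0}$ that vanishes for $\delta x=0$, is $C^1$ for $\delta x\neq0$, and is such that $S(x_0,\cdot)$ has bounded sublevel sets for at least one $x_0$. A one-port is *differentially passive* if there are a nondegenerate storage $S$ and a continuous weight $W>0$ such that, along (1) and (2),
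$$\dot S\le W(x)\,\delta y\,\delta u \tag{3}$$
for all $x,u,\delta u$ and all $\delta x\ne0$. It is *uniformly* differentially passive if $W$ can be taken constant.

**Remark 1.** Neither homogeneity nor convexity of $S$ is assumed. Definition 2 includes the storages of Forni and Sepulchre (2013, Definition 1) that have trivial vertical distribution and a positive lower constant $c_1$. Their isolated exceptional points are allowed.

## 3. Differentially passive conservative one-ports

Take $\kappa\in\{0,1\}$, with $\kappa=0$ if $n=1$. Take a matrix $A$ and vectors $b,c\in\mathbb R^n$ such that
$$A^T=-A,\qquad b\ne0,\qquad b^Tc=0,\qquad |c|\le\kappa, \tag{4}$$
$$\mathrm{Span}\{A^jb,\ A^{j+1}c\ :\ j\ge0\}=\mathbb R^n. \tag{5}$$
For $x\in\mathbb R^n$ define
$$r=\sqrt{1+\kappa|x|^2},\qquad N=r+c^Tx>0,\qquad \beta=b^Tx,\qquad \eta=\beta/N.$$
Let $\mu$ be smooth on the interval $\eta(\mathbb R^n)$, with $\mu'>0$. Consider the system
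$$\dot x=Ax+(Nb-\beta c)\,u,\qquad y=\mu(\eta), \tag{6}$$
together with
$$S=\frac12\Big(|\delta x|^2-\kappa\frac{(x^T\delta x)^2}{r^2}\Big),\qquad W=\frac{N^2}{\mu'(\eta)}. \tag{7}$$

**Theorem 1.** Under (4) and (5), system (6) is a conservative one-port, and the pair (7) satisfies (3) with equality.

Conversely, let a conservative one-port be differentially passive with storage $S$ and weight $W$. Then a diffeomorphism $\mathcal M\to\mathbb R^n$ transforms it into (6), with data satisfying (4) and (5), and transforms $(S,W)$ into a positive multiple of (7).

We call the one-port *flat* if $\kappa=0$ and *hyperbolic* if $\kappa=1$. Theorem 3 will show that it cannot be both.

A flat one-port is a linear lossless system followed by a static map, $\dot x=Ax+bu$, $y=\mu(b^Tx)$. The case $n=1$ is the nonlinear capacitor. For a hyperbolic one-port, $2S$ is the complete metric of curvature $-1$. In both cases the storage is necessarily quadratic in $\delta x$.

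If $W$ is constant, then $N$ is constant on $b^\perp$. Since $N(x)+N(-x)=2r$, this forces $\kappa=0$, and then $\mu$ is affine. Thus *a uniformly differentially passive conservative one-port is linear*, up to coordinates and an output offset.

## 4. Feedback interconnection

Given one-ports $\Sigma_1,\Sigma_2$ and smooth functions $k_i:\mathcal M_i\to\mathbb R$, consider
$$u_1=-\lambda_2k_2(x_2)+v_1,\qquad u_2=\lambda_1k_1(x_1)+v_2. \tag{8}$$
For differentially passive one-ports, the equalization condition of Forni and Sepulchre (2013, Theorem 3) reads
$$(W_1\,dh_1)\otimes dk_2=dk_1\otimes(W_2\,dh_2)\qquad\text{on }\mathcal M_1\times\mathcal M_2. \tag{9}$$
Under (9), the function $\lambda_1S_1+\lambda_2S_2$ is nonincreasing when $\delta v=0$, for *all* gains $\lambda_1,\lambda_2>0$. The next theorem shows that a hyperbolic one-port with a conservative partner admits no such conclusion, even on a small open set of gains.

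**Theorem 2.** Let $\Sigma_1$ be hyperbolic and let $\Sigma_2$ be any conservative one-port. Let $k_1,k_2$ be smooth, with $k_2$ nonconstant. There is a nonzero polynomial $P$ with the following property.

If $P(\lambda_1,\lambda_2)\ne0$, then for every $x_0\in\mathcal M_1\times\mathcal M_2$ there are a bounded input $v$ and times $t_j\to\infty$ such that

- the solution of the closed loop (8) from $x_0$ stays in a compact set and satisfies $x(t_j)=x_0$;
- some displacement along this solution, with $\delta v=0$, satisfies $|\delta x(t_j)|\to\infty$ in $T_{x_0}(\mathcal M_1\times\mathcal M_2)$.

For these gains, the closed loop is not differentially dissipative with any nondegenerate storage and any supply rate that is nonpositive for $\delta v=0$.

The closed-loop storage is not required to be a sum, and $\Sigma_2$ need not be differentially passive. The following dichotomy is a consequence.

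**Theorem 3.** For a differentially passive conservative one-port $\Sigma_1$, the following are equivalent.

- (a) $\Sigma_1$ is flat.
- (b) Condition (9) holds for some differentially passive one-port $\Sigma_2$ with nonconstant output, conservative or not, and some $k_1,k_2$ that are not both constant.
- (c) $\Sigma_1$ is uniformly differentially passive for some smooth output function.
- (d) $\Sigma_1$ is not hyperbolic.

**Remark 2.** Some gains must be excluded in Theorem 2. For instance, a storage exists at $\lambda_1=\lambda_2=0$ if $\Sigma_2$ is differentially passive. We do not know whether one can exist at exceptional gains with $\lambda_2\ne0$.

## 5. Examples of hyperbolic one-ports

**Example 1 (Lorentz force).** Let $(A,b)$ be controllable, with $A$ skew-symmetric and $n\ge2$. The choice $\kappa=1$, $c=0$ gives
$$\dot x=Ax+\sqrt{1+|x|^2}\;b\,u,\qquad y=\frac{b^Tx}{\sqrt{1+|x|^2}},\qquad W=1+|x|^2 .$$
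Hence every minimal linear lossless one-port of order at least two is the linearization of a hyperbolic one. For $n=2,3$ these are the equations, in proper time, for the momentum $x$ of a relativistic charge in a constant magnetic field $A$ and an electric field $ub$. For $|b|=1$, the output is the velocity along the electric field.

**Example 2 (Beam envelope).** Consider the Ermakov equation $\ddot\rho+(1+u)\rho=\rho^{-3}$, which governs the width $\rho>0$ of a focused Gaussian beam. With $\theta=-\log\rho$ it becomes
$$\dot\theta=y,\qquad \dot y=y^2+1-e^{4\theta}+u .$$
The classical substitution $Z=y+ie^{2\theta}$ gives the Riccati equation $\dot Z=Z^2+1+u$. Its flow consists of Möbius maps of the upper half-plane, so solutions are complete. The origin is an equilibrium, $\theta(\cdot)$ can be assigned freely, and $e^{-2\theta}d\theta\,dy$ is preserved. Direct differentiation gives
$$S=\tfrac12e^{-4\theta}\delta y^2+2\,\delta\theta^2,\qquad \dot S=e^{-4\theta}\,\delta y\,\delta u .$$
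Since $2S=|\delta Z|^2/(\mathrm{Im}\,Z)^2$, this one-port is hyperbolic.

The loss of incremental stability is explicit under integral control, $\dot\xi=y$, $u=-\lambda\xi+v$, with $\lambda>0$. For $\delta v=0$ and $\delta\xi=\delta\theta$, the variable $z=e^{-\theta}\delta\theta$ satisfies
$$\ddot z+\big(\lambda+4e^{4\theta}+\ddot\theta-\dot\theta^2\big)z=0 .$$
Put $\omega^2=4+\lambda$, and choose the periodic input $v$ that produces $\theta=\xi=a\cos2\omega t$. The coefficient of $z$ is then $\omega^2-4\lambda a\cos2\omega t+O(a^2)$. This is the principal parametric resonance, and first-order averaging gives the growth rate $\lambda a/\omega+O(a^2)$. So every $\lambda>0$ yields exponentially unstable periodic solutions of arbitrarily small amplitude.

For fixed $\lambda$ and small $a$, continuity of the Floquet multipliers shows that the instability survives a small damping term $-\varepsilon y$ in $u$, with $v$ adjusted to keep the same solution. The damped plant has an excess of output differential passivity.

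## 6. Conclusions

For conservative one-ports with nondegenerate storage, uniform differential passivity is linear losslessness. A state-dependent supply rate adds monotone output maps and one hyperbolic family. Equalizing feedback covers the first addition. For the second, no interconnection theorem with a conservative partner can provide a nondegenerate storage on an open set of gains, unless the signal fed to the hyperbolic system is constant. Systems with several ports and degenerate storages are not treated here.

## Appendix A. Proofs

The *transition map* of a trajectory on $[0,T]$ is the invertible linear map $\delta x(0)\mapsto\delta x(T)$ obtained with zero input displacement. A *loop* at $x_0$ is a trajectory from $x_0$ to $x_0$. If a density is preserved, the transition map of a loop has determinant $\pm1$. We use four standard facts.

**(F1)** (Orbit theorem, Sussmann, 1973.) Consider a smooth controllable input-affine system. Let $\mathcal G$ be the set of finite compositions of local flows, forward or backward, of its constant-input vector fields $X$. Then $\mathcal G$ is transitive, and the vectors $(\phi_*X)(x)$ with $\phi\in\mathcal G$ span the tangent space at every $x$.

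Consequently, a $\mathcal G$-invariant field of inner products is smooth. Indeed, choose fields $\phi_*X$ that form a basis at $x$, and compose their flows for times $t=(t_1,\dots,t_n)$. This gives $\phi_t\in\mathcal G$ such that $t\mapsto\phi_t(x)$ is a local diffeomorphism. The inner product at $\phi_t(x)$ is the image of the one at $x$ under $D\phi_t(x)$, which is smooth in $t$.

**(F2)** The closure of a bounded semigroup of real matrices with determinants $\pm1$ is a compact group. The semigroup therefore preserves an inner product, and each element has positive powers arbitrarily close to the identity.

**(F3)** A Killing field is determined by its value and covariant derivative at one point. In dimension $d$, the Killing fields form a Lie algebra of dimension at most $d(d+1)/2$. They are complete if the metric is complete. For a Killing field $X$ and a geodesic $\gamma$, the quantity $\langle X,\dot\gamma\rangle$ is constant.

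**(F4)** (See Agrachev and Sachkov, 2004, Chapter 8.) Suppose that $f$ and $g$ are complete, that they generate a Lie algebra of full rank everywhere, and that every point is recurrent for $f$. Then (1) is controllable.

We also need the geometry of (7). For $\kappa=1$, the map $x\mapsto(r,x)$ identifies $(\mathbb R^n,2S)$ with the hyperboloid model of hyperbolic space. For both values of $\kappa$, the Killing fields are the fields $Cx+rb$ with $C^T=-C$ and $b\in\mathbb R^n$. Using $dr=\kappa x^Tdx/r$, we find
$$(Cx+rb)^\flat=(Cx)^Tdx+r\,d\beta-\beta\,dr. \tag{A.1}$$
For $C=bc^T-cb^T$, the field is $g=Nb-\beta c$. Wherever $N\neq0$, (A.1) becomes
$$g^\flat=N\,d\beta-\beta\,dN=N^2d\eta. \tag{A.2}$$

### Proof of Theorem 1, direct part

The fields $f=Ax$ and $g$ are Killing fields of linear growth. So solutions are complete and the Riemannian volume is preserved. By (A.2),
$$\dot S=g^\flat[\delta x]\,\delta u=N^2\,\delta\eta\,\delta u=W\delta y\,\delta u .$$
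The origin is an equilibrium, so only controllability remains.

Let $\mathfrak s$ be the finite-dimensional Lie algebra generated by $f$ and $g$, and let $V=\{X(0):X\in\mathfrak s\}$. Push-forward by $e^{tA}$ preserves $\mathfrak s$. Hence $V$ is $A$-invariant, and it contains $b$.

The field $g_t=(e^{tA})_*g$ has the same form as $g$, with data $b_t=e^{tA}b$ and $c_t=e^{tA}c$. We compute
$$[g,g_t](0)=(c_t^Tb)\,b_t-(c^Tb_t)\,b-(b^Tb_t)(c_t-c).$$
Thus $c_t-c\in V$ for small $t$, so $Ac\in V$. By (5), $V=\mathbb R^n$.

The connected group of isometries with Lie algebra $\mathfrak s$ therefore has an open orbit. This orbit contains a ball of fixed radius about each of its points, so it is the whole space. Hence $\mathfrak s$ has full rank everywhere. Every point is recurrent for $e^{tA}$, and (F4) applies. $\square$

### Proof of Theorem 1, converse part

*Step 1: the images of $g$ span.* Put $\mathcal D_x=\mathrm{Span}\{(\phi_*g)(x):\phi\in\mathcal G\}$. This distribution is $\mathcal G$-invariant. A flow $\phi$ of $f+ug$ preserves $f+ug$, so
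$$\phi_*f-f=u(g-\phi_*g)\in\mathcal D .$$
Hence $\mathcal D+\mathbb Rf$ is also invariant, and it equals $T\mathcal M$ by (F1). Since $f(x_*)=0$, we have $\mathcal D_{x_*}=T_{x_*}\mathcal M$. By transitivity, $\mathcal D=T\mathcal M$.

*Step 2: the storage is conserved.* Let $x_0$ be as in Definition 2, and let $L$ be the transition map of a loop at $x_0$. By (3),
$$S(x_0,L^j\xi)\le S(x_0,L\xi)\le S(x_0,\xi)\qquad(j\ge1).$$
So the powers of $L$ are bounded. By (F2) they approach the identity, which gives $S(x_0,L\xi)=S(x_0,\xi)$.

Every trajectory extends at both ends to a loop at $x_0$. Therefore $S$ is constant along every displacement with $\delta u=0$. In particular, $S$ is $\mathcal G$-invariant.

*Step 3: the storage is a complete Riemannian metric.* Since $\delta u$ is arbitrary in (3),
$$\partial_\xi S(x,\xi)[g(x)]=W(x)\,dh(x)[\xi]\qquad(\xi\ne0). \tag{A.3}$$
By invariance, for each $X=(\phi_*g)(x)$ the function $\xi\mapsto\partial_\xi S(x,\xi)[X]$ is a linear form $\alpha_X$. Integrating, and using continuity at $\xi=0$, we get
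$$S(x,\xi+sX)=S(x,\xi)+s\,\alpha_X[\xi]+\tfrac12s^2\alpha_X[X].$$
Apply this successively to a basis of such vectors $X$, starting from $\xi=0$. It follows that $S(x,\cdot)$ is a quadratic form. It is positive definite at $x_0$, hence everywhere. By (F1), $2S$ is a smooth Riemannian metric. Both $f$ and $g$ are Killing fields, and (A.3) says that
$$g^\flat=W\,dh. \tag{A.4}$$

Choose $\varepsilon>0$ such that all unit-speed geodesics from $x_*$ exist for time $\varepsilon$. Given $x$, take an input that steers $x_*$ to $x$. By Definition 1(i), its flow map is defined on all of $\mathcal M$, and it is a local isometry. So all unit-speed geodesics from $x$ also exist for time $\varepsilon$. The metric is therefore complete, and by (F3), $\mathcal G$ is a transitive group of isometries.

*Step 4: zeros and geodesics.* Suppose that $g(x)=0$. Then $dh(x)=0$, and the derivative of $g^\flat$ at $x$ is the symmetric form $W(x)\,\mathrm{Hess}\,h(x)$. This derivative is also skew-symmetric, because $g$ is Killing. So it vanishes, and (F3) gives $g\equiv0$, contrary to Step 1. Thus $g$ and $dh$ have no zeros, and $W=|g|^2/dh[g]$ is smooth.

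Along a geodesic, $W\frac{d}{dt}h(\gamma)=\langle g,\dot\gamma\rangle$ is constant. So $h$ is constant on $\gamma$ if $\dot\gamma\perp g$, and strictly monotone otherwise. The same holds for each pair $(h\circ\phi^{-1},\phi_*g)$ with $\phi\in\mathcal G$. There are two consequences.

- The level sets of $h\circ\phi^{-1}$ are totally geodesic hypersurfaces with normal $\phi_*g$.
- A geodesic that returns to its starting point is orthogonal to every $\phi_*g$, so it is constant by Step 1.

On a complete manifold, every nontrivial based homotopy class contains a nonconstant geodesic loop. Hence $\mathcal M$ is simply connected. For $n=1$, it is the Euclidean line.

*Step 5: the curvature is constant.* Let $n\ge2$. Let $H$ be the closed group of orthogonal maps of $T_{x_*}\mathcal M$ that preserve the curvature tensor $R$. Let $\mathcal N$ be the set of normalized vectors $(\phi_*g)(x_*)$, $\phi\in\mathcal G$. It spans the tangent space. It is also path-connected, because the flow times in $\phi$ can be shrunk to zero and $g$ never vanishes.

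For $\nu\in\mathcal N$, the Codazzi equation of a totally geodesic hypersurface gives $R(\xi_1,\xi_2,\xi_3,\nu)=0$ whenever $\xi_1,\xi_2,\xi_3\perp\nu$. Components of $R$ with three entries equal to $\nu$ vanish by antisymmetry. So the reflection $\sigma_\nu$ in $\nu^\perp$ belongs to $H$.

For a subspace $E$, let $O(E)$ act trivially on $E^\perp$. Fix $\nu_0\in\mathcal N$. The angles between $\nu_0$ and the elements of $\mathcal N$ fill a nontrivial interval, so one of them is an irrational multiple of $\pi$. The two corresponding reflections generate a dense subgroup of $O(E)$ for a plane $E\ni\nu_0$.

Now take $E\ni\nu_0$ of maximal dimension with $O(E)\subset H$. Suppose that some $\nu\in\mathcal N$ lies outside $E\cup E^\perp$, and put $E'=E+\mathbb R\nu$. Then $\sigma_\nu E$ is a hyperplane of $E'$ different from $E$, and the Lie algebra of $H$ contains both $\mathfrak{so}(E)$ and $\mathfrak{so}(\sigma_\nu E)$. The $O(E)$-module $\mathfrak{so}(E')/\mathfrak{so}(E)\cong E$ is irreducible, so that Lie algebra contains $\mathfrak{so}(E')$. Hence $O(E')\subset H$, contrary to maximality.

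Thus $\mathcal N\subset E\cup E^\perp$. Connectedness gives $\mathcal N\subset E$, so $E$ is the whole tangent space. All sectional curvatures at $x_*$ are therefore equal, and by transitivity the curvature is constant.

A complete simply connected manifold of constant curvature is a sphere, a Euclidean space or a hyperbolic space. The sphere has closed geodesics, which Step 4 excludes. After multiplying $(S,W)$ by a constant, we may choose global coordinates in which $x_*=0$ and $S$ is given by (7).

*Step 6: the normal form.* The Killing field $f$ vanishes at $0$, so $f=Ax$ with $A$ skew-symmetric. Write $g=Cx+rb$, where $b=g(0)\ne0$.

By (A.4), the form $dg^\flat=dW\wedge dh$ vanishes at the origin on pairs of vectors in $b^\perp$. By (A.1), this means that $\xi_1^TC\xi_2=0$ for $\xi_1,\xi_2\perp b$. Hence $C=bc^T-cb^T$ for some $c\perp b$, and $g=Nb-\beta c$. If $|c|>\kappa$, then $N$ vanishes at a negative multiple of $c$. There $\beta=0$ too, so $g$ would have a zero. This proves (4).

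Now $W\,dh=N^2d\eta$. On a geodesic joining two points with equal $\eta$, the constant $\langle g,\dot\gamma\rangle$ must be zero, so $h$ takes equal values at the two points. Since $\eta$ is a submersion, $h=\mu(\eta)$ with $\mu$ smooth, and $\mu'=N^2/W>0$.

Finally, let $\Pi$ be the orthogonal projection onto the orthogonal complement of the span in (5). It commutes with $A$, and $\Pi b=0$, $A\Pi c=0$. Along (6) we have $\dot r=\kappa\beta u$, and $\kappa c=c$. Therefore
$$z=\Pi x+(r-1)\Pi c\qquad\text{satisfies}\qquad \dot z=Az$$
for every input. Every state is reachable from $0$, so $z$ vanishes identically as a function of $x$. Its differential at $0$ is $\Pi$. Hence $\Pi=0$, which is (5). $\square$

### Proof of Theorem 2

Let $n=\dim\mathcal M_1$, $d=n+\dim\mathcal M_2$ and $m=d(d+1)/2+1$. The closed loop is $\dot x=F+v_1g_1+v_2g_2$, where
$$F=f_1+f_2-\lambda_2k_2g_1+\lambda_1k_1g_2 .$$
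It preserves the product density, because $L_{g_1}k_2=L_{g_2}k_1=0$. It is also controllable: $v$ can cancel the coupling, and each factor can wait at its equilibrium to match the travel time of the other.

Define the vector fields $Y_0=g_1$ and $Y_{j+1}=[Y_j,F]$.

*Step 1: it suffices that $Y_1,\dots,Y_m$ be linearly independent over $\mathbb R$.* Assume that they are independent. Let $\mathcal L$ be the semigroup of transition maps of loops at $x_0$. We claim that some finite subset of $\mathcal L$ generates an unbounded semigroup.

Suppose not. By (F2), every finite subset preserves an inner product. Choose a finite subset whose space of invariant quadratic forms has minimal dimension. Adding another element cannot shrink this space, so all of $\mathcal L$ preserves an inner product at $x_0$.

Pull this inner product back to each $x$ along a trajectory from $x$ to $x_0$. The result does not depend on the trajectory, because preceding any two such trajectories by the same trajectory from $x_0$ to $x$ produces two loops. The resulting field of inner products is preserved by all transition maps, and it is smooth by (F1). So $F$ and $g_1$ are Killing fields, and so are $Y_1,\dots,Y_m$. This contradicts (F3) and proves the claim.

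Fix finitely many loops whose transition maps generate an unbounded semigroup. If $L$ and $L'$ are products of these maps, then $\|L'L\|\ge\|L'\|/\|L^{-1}\|$. So any concatenation of these loops can be continued to one whose transition map has arbitrarily large norm.

Repeating this gives an infinite concatenation with unbounded transition maps at its return times. Some basis vector then has unbounded images, and we pass to a subsequence of the return times. Only finitely many different loops are used, so the input is bounded and the solution stays in a compact set. This gives the two listed conclusions. The last assertion of the theorem follows by choosing $x_0$ where the storage has bounded sublevel sets.

*Step 2: it suffices to prove independence for one pair of gains.* Each coordinate of $Y_j$ at each point is a polynomial in $(\lambda_1,\lambda_2)$. If the fields are independent for one pair, some $m\times m$ determinant of such coordinates is nonzero for that pair. Take this determinant as $P$.

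We set $\lambda_1=0$, write $k=k_2$ and $\lambda=\lambda_2$, and prove independence for large $\lambda$. We will use that $k$ takes infinitely many values. We will also use that finitely many functions are eventually independent if they converge pointwise to independent functions.

*Step 3: matrix form.* Equip $\mathbb R^{1+n}$ with the Minkowski product $\langle\cdot,\cdot\rangle$ of signature $(-,+,\dots,+)$. Write
$$(a\wedge a')X=\langle a',X\rangle a-\langle a,X\rangle a' .$$
In the variable $X=(r,x_1)$, the fields $f_1$ and $g_1$ are linear, with matrices
$$\mathsf A=\mathrm{diag}(0,A),\qquad \mathsf G=p\wedge q,\qquad\text{where } p=(0,b),\quad q=(-1,c).$$
Here $\langle p,q\rangle=0$ and $\langle q,q\rangle=|c|^2-1$.

Since $\lambda_1=0$, each $Y_j$ is a Killing field of $\mathcal M_1$ that depends on $x_2$. We identify it with a function $\mathcal M_2\to\mathfrak{so}(1,n)$. The recursion becomes
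$$Y_0=\mathsf G,\qquad Y_{j+1}=[\mathsf A-\lambda k\mathsf G,\,Y_j]-L_{f_2}Y_j. \tag{A.5}$$

*Step 4: the case $|c|<1$.* We have $Y_1=[\mathsf A,\mathsf G]$. By induction, $Y_j$ is a polynomial in $\lambda$ of degree at most $j-1$, and
$$\lambda^{1-j}Y_j\longrightarrow-(-k)^{j-1}\mathrm{ad}_{\mathsf G}^{\,j}\mathsf A\qquad(\lambda\to\infty,\ j\ge1).$$
On the nondegenerate plane spanned by $p$ and $q$, the matrix $\mathsf G^2$ is the positive scalar $|b|^2(1-|c|^2)$. On the orthogonal complement of that plane, $\mathsf G=0$. So $\mathsf G$ and $\mathrm{ad}_{\mathsf G}$ are diagonalizable.

Moreover $[\mathsf A,\mathsf G]\ne0$. Otherwise $f_1$ and $g_1$ would commute, and the distribution $\mathcal D$ in the proof of Theorem 1 would have rank $1<n$. Hence $\mathrm{ad}_{\mathsf G}^{\,j}\mathsf A\ne0$ for all $j\ge1$. The limits are nonzero matrices multiplied by distinct powers of $k$, so they are independent.

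*Step 5: the case $|c|=1$.* Here $\mathsf G$ is nilpotent, and a rescaling is needed. Put $\bar q=\frac12(1,c)$ and $E=\{q,\bar q\}^\perp$. Both $q$ and $\bar q$ are null, $\langle q,\bar q\rangle=1$, and the product is positive definite on $E$. The space $E$ contains $p$ and $w=\mathsf Aq=(0,Ac)$. We have $w\ne0$, since otherwise $c$ would be orthogonal to the span in (5).

For $s>0$, let $\Theta_s$ be the Lorentz map that fixes $E$ pointwise and sends $q\mapsto q/s$, $\bar q\mapsto s\bar q$. Conjugation by $\Theta_s$ multiplies the three summands of
$$\mathfrak{so}(1,n)=(E\wedge\bar q)\oplus\big(\mathfrak{so}(E)+\mathbb R\,q\wedge\bar q\big)\oplus(E\wedge q)$$
by $s$, $1$ and $1/s$, respectively. The matrix $\mathsf G$ lies in the third summand. The component of $\mathsf A$ in the first is $\mathsf K=w\wedge\bar q$.

Take $\lambda=s^2$ and $\hat Y_j=s^{1-j}\Theta_sY_j\Theta_s^{-1}$. By (A.5),
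$$\hat Y_0=\mathsf G,\qquad \hat Y_{j+1}=\big[s^{-1}\Theta_s\mathsf A\Theta_s^{-1}-k\mathsf G,\ \hat Y_j\big]-s^{-1}L_{f_2}\hat Y_j .$$
Each $\hat Y_j$ is a polynomial in $1/s$ with smooth coefficients. Hence
$$\hat Y_j\longrightarrow Z_j(k):=\mathrm{ad}_{\mathsf K-k\mathsf G}^{\,j}\,\mathsf G\qquad(s\to\infty).$$

Suppose that $\sum_ja_jZ_j(k)=0$ on $\mathcal M_2$. This identity is polynomial in $k$, so it holds for every real value of $k$. Since
$$\Theta_sZ_j(s^2)\Theta_s^{-1}=s^{j-1}Z_j(1),$$
we get $\sum_ja_js^{j-1}Z_j(1)=0$ for all $s>0$. Thus $a_jZ_j(1)=0$ for each $j$. It remains to show that no $Z_j(1)$ vanishes.

Put $\mathsf T=\mathsf K-\mathsf G$ and $\psi(t)=\langle e^{t\mathsf T}q,q\rangle$. If some $Z_j(1)=0$, then $e^{t\mathsf T}\mathsf Ge^{-t\mathsf T}$ is polynomial in $t$. Since $\mathsf G^2X=-|b|^2\langle q,X\rangle q$, so is
$$\big\langle(e^{t\mathsf T}\mathsf Ge^{-t\mathsf T})^2q,\,q\big\rangle=-|b|^2\psi(t)^2 .$$

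We now compute $\psi$. The matrix $\mathsf T$ maps $\mathrm{Span}\{q,\bar q\}$ into $E$, with $\mathsf Tq=w$ and $\mathsf T\bar q=-p$. Moreover,
$$\mathsf T^2q=\langle p,w\rangle q-|w|^2\bar q,\qquad \mathsf T^2\bar q=\langle p,w\rangle\bar q-|b|^2q .$$
On this plane $\mathsf T^2$ has the distinct eigenvalues $\tau_\pm=\langle p,w\rangle\pm|b||w|$, which satisfy $\tau_+\ge0\ge\tau_-$. So
$$\langle\mathsf T^{2j}q,q\rangle=-|w|^2\,\frac{\tau_+^j-\tau_-^j}{\tau_+-\tau_-},\qquad \langle\mathsf T^{2j+1}q,q\rangle=0 .$$
Summing the exponential series gives
$$\psi(t)=\frac{|w|}{2|b|}\Big(\cos\big(t\sqrt{-\tau_-}\big)-\cosh\big(t\sqrt{\tau_+}\big)\Big).$$
If $\tau_+>0$, then $\psi^2$ grows exponentially. If $\tau_+=0$, then $\psi^2$ is bounded and nonconstant. In neither case is it a polynomial. Hence $Z_1(k),\dots,Z_m(k)$ are independent, and so are $Y_1,\dots,Y_m$ for large $s$. $\square$

### Proof of Theorem 3

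(a)⇒(b). For a flat one-port with the pair (7), $W_1dh_1=d(b^Tx_1)$. Let $\Sigma_2$ be the integrator $\dot x_2=u_2$, $y_2=x_2$, with $W_2=1$. Then (9) holds with $k_1=b^Tx_1$ and $k_2=x_2$.

(b)⇒(c). Evaluate (9) on a fixed tangent vector of $\mathcal M_2$ on which $W_2dh_2$ equals $1$. This gives $dk_1=a\,W_1dh_1$ for a constant $a$. Since $dh_1\ne0$ by Theorem 1, (9) then gives $dk_2=a\,W_2dh_2$. The functions $k_1,k_2$ are not both constant, so $a\neq0$. Inequality (3) now states uniform differential passivity with output $k_1/a$.

(c)⇒(d). Let $\bar h$ be such an output, with storage $\bar S$ and weight $1$. Couple $\Sigma_1$ to the integrator, which is conservative, using $k_1=\bar h$ and $k_2=x_2$. For all $\lambda_1,\lambda_2>0$, the function $\lambda_1\bar S+\frac12\lambda_2\delta x_2^2$ is nonincreasing when $\delta v=0$, and it has bounded sublevel sets at some point. A nonzero polynomial cannot vanish on an open quadrant. By Theorem 2, $\Sigma_1$ is not hyperbolic.

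(d)⇒(a). This follows from Theorem 1. $\square$
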